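# The Rate Limit of Convex RLS Detection in Massive Spatial Modulation MIMO with Few RF Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially modulated signals are commonly detected by regularized least squares (RLS) with a convex penalty, followed by a decision on the soft estimate. This paper determines the largest rate that such a receiver supports when the codebook, the penalty and the decision rule are all optimized. We consider one use of a unitarily invariant channel with $M$ transmit antennas, $L$ transmit RF chains and $N$ receive antennas, where $L\ll N\ll M$ and $\ln M\ll N$. The eigenmode SNRs $\gamma_n$ are bounded away from zero and infinity. The design may depend on the $\gamma_n$ but not on the singular vectors, and soft estimates of exponentially large norm count as errors.

The limit is $\sum_n\gamma_n/(1+\gamma_n)$ nats, up to $o(N)$. Above it, the probability of correct detection decays exponentially for every codebook, convex penalty and decision rule. If the array offers enough activation patterns, a linear filter attains this limit, whereas maximum-likelihood detection attains $\sum_n\ln(1+\gamma_n)$.

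## I. Introduction

Regularized least squares (RLS) recovers a signal $x$ from $y=Hx+n$ by minimizing $\frac12\|y-Hv\|^2+f(v)$. In spatial modulation (SM), a transmitter with few radio frequency (RF) chains encodes data in the choice of its active antennas. The signal is then sparse, and RLS with a convex $f$ is a natural detector.

Bereyhi, Asaad, Gäde and Müller [1], [2] used the replica method to predict the distortion of a *given* RLS detector over unitarily invariant channels, and tuned the box-LASSO accordingly. The design question behind this analysis is how far tuning can go. SM signals come from a codebook that the designer chooses. One may allocate power, code across terminals, build the whole codebook into $f$, and apply an arbitrarily complex rule to the soft estimate. We determine the rate that all of these achieve together when RF chains are few.

### Contributions and Related Work

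Let $\gamma_1,\dots,\gamma_N$ be the signal-to-noise ratios (SNRs) of the channel eigenmodes, and define
$$R_{\rm cvx}=\sum_{n=1}^N\frac{\gamma_n}{1+\gamma_n},\qquad R_{\rm Sh}=\sum_{n=1}^N\ln(1+\gamma_n).$$
Under the assumptions of Section II, Theorem 1 is an exponential strong converse at $R_{\rm cvx}$ for all codebooks and all convex RLS detectors. Theorem 2 shows that, with a large enough array, Tikhonov regularization attains $R_{\rm cvx}$ and maximum-likelihood (ML) detection attains $R_{\rm Sh}$. The quantity $R_{\rm cvx}$ is the derivative of $R_{\rm Sh}$ with respect to log-power, known as the effective degrees of freedom [3]. It is less than one nat per receive antenna.

Rigorous analyses of given convex detectors include [4] for the LASSO, [5] for the box-LASSO, and [6] for rotationally invariant matrices. The closest converses are those of Celentano and Montanari [7], for permutation-invariant penalties and Gaussian matrices, and of Tan, Yang and Rush [8], for separable penalties and rotationally invariant matrices. Both bound the estimation error in terms of the empirical law of the signal entries, under a width condition on the penalty. Such penalties cannot express a general codebook. Theorem 1 needs no symmetry, no width condition and no regularity of the decision rule.

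SM codebooks include sparse superposition codes [9]. For Gaussian matrices, $R_{\rm cvx}$ corresponds to the rate that the iterative decoder of Joseph and Barron [10] reaches with equal powers. Power allocation lifts iterative decoders to capacity [10], [11]. Theorem 1 shows that no codebook design does this for convex RLS. Theorem 2 uses classical arguments and serves to show that the converse is tight.

The converse has two parts. First, we dominate the *density* of the RLS estimate by densities of denoiser outputs. This uses the Kac–Rice formula, applied to empirical risks in [12], [13], and an expansion in minors as in [14]. Second, we show that a convex denoiser of sparse signals has squared error at least the noise variance times the mutual information, up to a negligible term.

### Notations

We view $\mathbb C^M$ as $\mathbb R^{2M}$ with $\langle u,v\rangle=\operatorname{Re}u^{\mathsf H}v$. Gradients, Hessians and determinants refer to this real space. The projection onto a closed convex set $\mathcal K$ is $\Pi_{\mathcal K}$. For $z\sim\mathcal{CN}(0,I)$ and a real 1-Lipschitz $F$, we use Gaussian concentration and the Poincaré inequality [15]:
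$$\Pr\{\pm(F-\mathbb EF)\ge t\}\le e^{-t^2},\qquad \operatorname{Var}F\le\tfrac12\mathbb E\|\nabla F\|^2.\tag{1}$$

## II. Problem Formulation

The receiver observes $y=Hx+n$, where $H\in\mathbb C^{N\times M}$, $N<M$ and $n\sim\mathcal{CN}(0,I_N)$.

### A. Channel Model

The law of $H$ is invariant under right multiplication by unitary matrices. This includes the bi-unitarily invariant model of [1]. After conditioning on the singular values and rotating $y$, we have
$$H=\Gamma^{1/2}G,\qquad\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N),$$
where $G/\sqrt M$ is Haar distributed with orthonormal rows. We assume that all $\gamma_n$ lie in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$.

### B. Spatial Modulation

A *codebook* is any finite set
$$\mathcal C\subset\{x\in\mathbb C^M:\ \|x\|\le1,\ \|x\|_0\le L\},$$
where $L\ge1$ is the total number of RF chains. The signal $x$ is uniform on $\mathcal C$, and $x,G,n$ are independent. Activation patterns, constellations and power allocations are arbitrary, and terminals may cooperate.

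### C. Convex RLS-Based Detection

Let $f:\mathbb C^M\to(-\infty,\infty]$ be proper, closed and convex. Infinite values encode constraints. The soft estimate is
$$x^\star=\operatorname*{argmin}_v\ \tfrac12\|y-Hv\|^2+f(v),\tag{2}$$
with ties broken by least norm. A Borel decision rule $f_{\rm dec}$ maps $x^\star$ to a list of at most $\Lambda$ codewords. Ordinary detection has $\Lambda=1$.

Both $f$ and $f_{\rm dec}$ may depend on $\mathcal C$ and $\Gamma$. As in [1], $G$ and $y$ enter only through (2). Some such restriction is necessary, since a decision rule that knows $G$ can recover $y$ from a Tikhonov estimate and run ML detection.

*Special cases.* The class includes the LASSO, the box-LASSO, weighted and group penalties, and least squares over the convex hull of $\mathcal C$.

### D. Performance Metric

Fix an overflow level $\Delta\ge M$, and let
$$P_{\rm C}=\Pr\{x^\star\text{ exists},\ \|x^\star\|<\Delta,\ x\in f_{\rm dec}(x^\star)\}.$$
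Overflow cannot occur for the convex hull of $\mathcal C$, or for a fixed box when $M$ is large.

### E. The Large-System Limit

We consider sequences of systems with
$$L/N\to0,\qquad N/M\to0,\qquad(\ln\Delta)/N\to0.\tag{3}$$
Fixed powers of $M$ and $\Delta$ are then $e^{o(N)}$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over codebooks, codewords and detectors. Constants may depend on $\gamma_\pm$ and on the margin $\delta$ below.

## III. Main Results

**Theorem 1.** *For every $\delta>0$ there are $\alpha,c_0>0$, depending only on $\delta$ and $\gamma_\pm$, with the following property. Suppose that $L\le\alpha N$, $N\le\alpha M$ and $\ln\Delta\le\alpha N$. Then every codebook and convex RLS detector of Section II with*
$$\ln(|\mathcal C|/\Lambda)\ge R_{\rm cvx}+\delta N$$
*has $P_{\rm C}\le e^{-c_0N}$.*

We begin with two reductions.

First, it suffices to treat smooth, strongly convex $f$. A general $x^\star$ is obtained from such estimates by three successive pointwise limits: remove a mollifier, let a Moreau envelope increase to $f$, and let an added term $t\|v\|^2$ vanish. The last limit selects the minimizer of least norm.

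A bound on $P_{\rm C}$ valid for all decision rules survives each limit. Indeed, approximate each region $\{v:\|v\|<\Delta,\ x\in f_{\rm dec}(v)\}$ from inside by a compact set. Any $\Lambda+1$ of these sets have empty intersection, and so do small enough open neighborhoods of them. These neighborhoods define a decision rule for the approximating estimates, and Fatou's lemma applies.

Second, it suffices to prove $P_{\rm C}\le e^{-2c_0N+o(N)}$ along every sequence satisfying (3). If no $\alpha$ worked, counterexamples with $\alpha\to0$ would form such a sequence.

Throughout this section, $\delta\in(0,1)$ is fixed and
$$R_0=R_{\rm cvx}+(1+\gamma_+)\delta N,\qquad h(v)=\delta+\min\{1,\|x-v\|^2\}.$$

### A. Comparison with a Decoupled Setting

**Definition 1 (Decoupled setting).** For a noise variance $\theta>0$, let $u=x+\sqrt\theta z$ with $z\sim\mathcal{CN}(0,I_M)$. The *path* of $u$ consists of the points
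$$v_\tau(u)=\operatorname*{argmin}_v\ \tfrac12\|u-v\|^2+\tau f(v),\qquad\tau>0.$$

This is a vector version of the scalar setting in [1]. The role of the fixed-point equations of [1] is taken by the single inequality $h(v)\le\theta R_0$.

**Proposition 1.** *Let $\ln\theta$ be uniform on $[-5\ln\Delta,5\ln\Delta]$. There are a constant $c_1>0$ and sub-probability measures $\nu_{\theta,u}$, carried by the path of $u$ and not depending on $x$, such that for every codeword $x$ and Borel set $\mathcal A$,*
$$\Pr\{x^\star\in\mathcal A,\ \|x^\star\|<\Delta\mid x\}\le e^{o(N)}\Big(\mathbb E\,\nu_{\theta,u}\{v\in\mathcal A:h(v)\le\theta R_0\}+e^{-c_1N}\Big).$$

*Proof.* Let $J=H^{\mathsf H}H$. For $v$ with $w=\nabla f(v)\ne0$, put
$$a=x-v,\quad B=\nabla^2f(v),\quad\omega=\frac w{\|w\|},\quad\beta=\frac{\|w\|^2}M,$$
$$s=\sqrt M\,\omega^{\mathsf H}a,\qquad q=\frac{M\|a-\omega\omega^{\mathsf H}a\|^2}{M-N-1}.$$
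For $r\in\mathbb C^N$, write $b=\Gamma^{1/2}r$ and $\hat b=b/\|b\|$.

**Step 1: Localization.** Take $v=x^\star$ and $r=Ha+n$, and suppose $\|v\|<\Delta$. Stationarity gives $w=G^{\mathsf H}b$. This is nonzero almost surely, because otherwise $v=\operatorname{argmin}f$ and $n=-Ha$. Hence
$$\beta=\|b\|^2,\qquad s=(\|r\|^2-r^{\mathsf H}n)/\|b\|.\tag{4}$$
For $0\le j\le\lceil\log_22\Delta\rceil$, let $v^{(j)}$ minimize $f$ on the ball of radius $2^j$ about $x$. These points are deterministic. By Chernoff bounds, outside an event of probability $O(\ln\Delta)e^{-N}$,
$$\|n\|\le2\sqrt N,\qquad\|G(x-v^{(j)})\|\le2^{j+1}\sqrt N\quad\text{for all }j.$$
Choose the least $j$ with $\|a\|\le2^j$. Then $f(v^{(j)})\le f(v)$, so convexity gives $\langle w,a\rangle\le\langle w,x-v^{(j)}\rangle$. Thus $\operatorname{Re}s\le2^{j+1}\sqrt N$.

By (4), $|s|\le\operatorname{Re}s+2\|n\|/\sqrt{\gamma_-}$, so $|s|^2=O(N)(1+\|a\|^2)$. Also $\|a\|^2\le q+|s|^2/M$ and $\beta=O(M\Delta^2)$. We may therefore restrict attention to the deterministic set of $v$ with
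$$0<\beta\le\Delta^4,\qquad q\le8\Delta^2,\qquad\|a\|^2\le q+o(1)(1+q).\tag{5}$$

**Step 2: The density of $x^\star$.** From now on, $r$ is an integration variable. Using surface measure on the unit sphere of $\mathbb C^N$, define
$$\oint F=\frac{\beta^N}{\prod_n\gamma_n}\int F(\sqrt\beta\,\Gamma^{-1/2}\hat b)\,\mathrm d\hat b.$$
If $F$ is a probability density for $r$, this is the density of $\ln\|b\|$ at $\ln\sqrt\beta$. For a centered Gaussian density it is $O(\sqrt N)$, since given the direction of $b$, the variable $\ln\|b\|$ is a shift of $\ln\chi_{2N}$.

The map $Z(v)=\nabla f(v)-H^{\mathsf H}(y-Hv)$ is a diffeomorphism with Jacobian $J+B$, and it vanishes at $x^\star$. Let $\psi$ be continuous with compact support in $\{w\ne0\}$, and let $\chi_t$ be an approximate identity. The integral $\int\psi(v)\chi_t(Z(v))\det(J+B)\,\mathrm dv$ is bounded by $\max|\psi|$ and tends to $\psi(x^\star)$.

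Take expectations and, for fixed $v$, substitute $r=Ha+n$ for $n$. For fixed $r$, the vector $H^{\mathsf H}r$ is uniform on the sphere of radius $\sqrt M\|b\|$. Polar coordinates show that $x^\star$ has density
$$p(v)=\frac{(M-1)!}{2(\pi M\beta)^M}\oint\mathbb E\big[\varphi(r-Ha)\det(J+B)\mid\mathcal E\big].\tag{6}$$
Here $\varphi$ is the $\mathcal{CN}(0,I_N)$ density and $\mathcal E$ is the condition $G^{\mathsf H}\hat b=\sqrt M\omega$. The limit in $t$ is justified because the conditional expectation is continuous in $(v,r,\omega)$. By Stirling's formula, the prefactor is at most $(\pi e\beta)^{-M}$.

Fix $v$ satisfying (5) and $r$ with $\|b\|^2=\beta$. Put
$$\xi_n=\frac{|r_n|^2}{1+q\gamma_n},\qquad X=\sum_n\gamma_n\xi_n,\qquad Y=\sum_n\gamma_n^2\xi_n,$$
so that $\beta=X+qY$. For a free parameter $c>0$, define
$$\rho=X+cY,\qquad\tau=1/\rho,\qquad\theta=\beta/\rho^2,\qquad P(c)=\prod_n(1+c\gamma_n)^2.$$
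Let $p_c$ be the density of independent $\mathcal{CN}\big(0,(1+q\gamma_n)/(1+c\gamma_n)^2\big)$ coordinates. Then
$$p_c(r)=p_0(r)\,P(c)\,e^{c^2Y-2c\rho}.\tag{7}$$

**Step 3: The noise factor.** Under $\mathcal E$, the coordinate of $Ga$ along $\hat b$ equals $s$. Its other $N-1$ coordinates form the vector $\sqrt M\|a-\omega\omega^{\mathsf H}a\|\,t$, where $t$ consists of $N-1$ coordinates of a uniform unit vector in $\mathbb C^{M-1}$. The density of $t$ is at most $(M/\pi)^{N-1}(1-\|t\|^2)_+^{M-N-1}$. Hence the law of these coordinates is at most $e^{o(N)}$ times $\mathcal{CN}(0,qI)$.

If $Ga$ were $\mathcal{CN}(0,qI_N)$, then $Ha+n$ would have density $p_0$. Given $Ha+n=r$, the coordinate of $Ga$ along the fixed vector $\hat b$ would be $\mathcal{CN}(qX/\sqrt\beta,\ qX/\beta)$. Bayes' rule therefore gives
$$\mathbb E[\varphi(r-Ha)\mid\mathcal E]\le e^{o(N)}\frac\beta X\,p_0(r)\exp\Big(\frac{|s|^2}q-\frac{|s-qX/\sqrt\beta|^2}{qX/\beta}\Big).$$
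Here $\beta/X\le1+q\gamma_+=e^{o(N)}$. For $0<m<1$, we have $|s-s_1|^2-|s-s_2|^2/m\le|s_1-s_2|^2/(1-m)$. Apply this with $s_1=q/\sqrt\theta$, $s_2=qX/\sqrt\beta$ and $m=X/\beta$. We obtain, for every $c$,
$$\mathbb E[\varphi(r-Ha)\mid\mathcal E]\le e^{o(N)}p_0(r)\exp\Big(\frac{2\operatorname{Re}s}{\sqrt\theta}-\frac q\theta+c^2Y\Big).\tag{8}$$
The case $q=0$ follows by continuity.

**Step 4: The determinant.** Let $B_1,\dots,B_{2M}$ be the eigenvalues of $B$. For a real subspace $W$, let $J_W$ be the compression of $J$ to $W$. Expansion in an orthonormal eigenbasis of $B$ gives
$$\det(J+B)=\sum_{T\subset\{1,\dots,2M\},\ |T|\le2N}\det J_{W_T}\prod_{j\notin T}B_j,\tag{9}$$
where $W_T$ is spanned by the eigenvectors indexed by $T$.

For $k\le2N$, put $k'=\max\{k-4,0\}$ and $I_k=\{c:k'+1\le2c\rho\le k'+2\}$. We claim that for $\dim W=k$ and $c\in I_k$,
$$\mathbb E[\det J_W\mid\mathcal E,Ga]\le e^{o(N)}P(c)\,e^{-2c\rho}\rho^k\big(\rho+\|\Pi_W\omega\|^2\big).\tag{10}$$

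Choose an orthonormal basis $b_1=\hat b,b_2,\dots,b_N$ with $Ga\in\operatorname{span}(b_1,b_2)$, such that $b_3,\dots,b_N$ diagonalize the compression of $\Gamma$ to their span. Put $g_n=G^{\mathsf H}b_n$, and condition also on $g_2$. By unitary invariance, $g_3,\dots,g_N$ form $\sqrt M$ times a Haar frame in the complex orthogonal complement of $\{\omega,a,g_2\}$.

Choose $W'\subset W$ of dimension $k'$ on which $g_1^{\mathsf H}$ and $g_2^{\mathsf H}$ vanish. Fischer's inequality gives $\det J_W\le(M\gamma_+)^{k-k'}\det J_{W'}$. By the Cauchy–Binet formula, $\det J_{W'}$ is a sum over $k'$-subsets of $\{g_n,\mathrm ig_n:n\ge3\}$. Each term is a product of eigenvalues of the compressed $\Gamma$ times the squared volume spanned by the projections of the subset onto $W'$.

To bound such a volume, expose the relevant $g_n$ one at a time. Each is uniform on a sphere in a complex subspace of dimension at least $M-N$. Let $\Pi$ project onto the part of $W'$ orthogonal to the earlier projections, let $j$ be its rank, and put $\varkappa=M/(2(M-N))$. Then
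$$\mathbb E\|\Pi g_n\|^2\le\varkappa j,\qquad\mathbb E\|\Pi g_n\|^4\le\varkappa^2j(j+2),$$
and likewise for $\mathrm ig_n$. A single vector thus multiplies the expected squared volume by at most $\varkappa(j+2)$. By Cauchy–Schwarz, a pair $g_n,\mathrm ig_n$ multiplies it by at most $\varkappa^2(j+2)(j+1)$. The expected squared volume is therefore at most $\varkappa^{k'}(k'+2)!$.

Let $\sigma_{k'}$ be the elementary symmetric polynomial of degree $k'$ in the $N-2$ largest $\gamma_n$, each listed twice. Eigenvalue interlacing yields
$$\mathbb E[\det J_W\mid\mathcal E,Ga]\le e^{o(N)}(k'+2)!\,2^{-k'}\sigma_{k'}.\tag{11}$$
For $k=2N$, (11) holds with an extra factor $\|\Pi_W\omega\|^2$. Indeed, then $\det J_W=\det(G|_W)^2\prod_n\gamma_n^2$, and $G|_W$ is block triangular. One diagonal block has the volume just bounded. The other is $4\times4$, and its determinant has modulus at most $M^2\|\Pi_W\omega\|$ by Hadamard's inequality, since $g_1=\sqrt M\omega$.

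Now $c^{k'}\sigma_{k'}\le P(c)(1+c\gamma_-)^{-4}$. If $k<2N$, each monomial of $\sigma_{k'}$ omits a variable, so $c^{k'}\sigma_{k'}\le2NP(c)(1+c\gamma_-)^{-5}$. For $c\in I_k$, Stirling's formula and $2c\rho\ge1$ give
$$(k'+2)!\,(2c)^{-k'}\le O(N^3)\rho^{k'}e^{-2c\rho},\qquad(1+c\gamma_-)^{-1}=O(\min\{1,\rho\}).$$
These bounds prove (10), with the term $\rho$ covering $k<2N$ and the term $\|\Pi_W\omega\|^2$ covering $k=2N$.

**Step 5: Identifying the decoupled density.** Since $u=v+\tau w$ at $v=v_\tau(u)$, the density of $v_\tau(u)$ for fixed parameters $(\theta,\tau)$ is
$$g_{\theta,\tau}(v)=(\pi\theta)^{-M}e^{-\|\tau w-a\|^2/\theta}\det(I+\tau B).$$
At the parameters of Step 2, $\|\tau w\|^2=M\theta$, and this equals
$$(\pi e\beta)^{-M}\exp\Big(\frac{2\operatorname{Re}s}{\sqrt\theta}-\frac{\|a\|^2}\theta\Big)\det(\rho I+B).$$
With $A_\tau(v)=1/\tau+\langle\omega,(I+\tau B)^{-1}\omega\rangle$, summation over all subsets $T$ gives
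$$\sum_T\rho^{|T|}\big(\rho+\|\Pi_{W_T}\omega\|^2\big)\prod_{j\notin T}B_j=\det(\rho I+B)\,A_\tau(v).$$

The logarithmic derivative of $c\mapsto c\rho$ lies in $[1,2]$, so $\int_{I_k}\mathrm dc/c\ge1/(4N)$. For fixed $v$, the values $X$ and $Y$ vary with $r$ only by constant factors. Hence all $I_k$ lie in one interval $I(v)$ of logarithmic length $O(\ln N)$. Average the terms of (9) with $|T|=k$ over $c\in I_k$, and combine (6)–(10):
$$p(v)\le e^{o(N)}\int_{I(v)}\frac{\mathrm dc}c\oint\mathbf 1\{1\le2c\rho\le2N\}\,p_c(r)\,e^{(\|a\|^2-q)/\theta}\,g_{\theta,\tau}(v)A_\tau(v).\tag{12}$$

**Step 6: The constraint on $\theta$.** Under $p_c$, the variables $\zeta_n=(1+c\gamma_n)^2\xi_n$ are independent standard exponentials. Since $\rho=\sum_n\gamma_n(1+c\gamma_n)\xi_n$ and $\beta=\sum_n\gamma_n(1+q\gamma_n)\xi_n$, Cauchy–Schwarz gives
$$\frac1\theta=\frac{\rho^2}\beta\le\sum_n\frac{\gamma_n\zeta_n}{1+q\gamma_n}.$$
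Using (5) and $\min\{1,q\}\gamma/(1+q\gamma)\le\gamma/(1+\gamma)$, we get
$$\frac{\|a\|^2-q}\theta\le o(1)\sum_n\zeta_n,\qquad\frac{h(v)}\theta\le\sum_n\Big(\frac{\gamma_n}{1+\gamma_n}+\delta\gamma_++o(1)\Big)\zeta_n.$$
For $0\le t_n\le1/2$, the function $p_c\,e^{\sum t_n\zeta_n}$ is a centered Gaussian density times $\prod(1-t_n)^{-1}\le e^{\sum(t_n+t_n^2)}$. Put
$$\lambda=\frac\delta{4(1+\gamma_+)^2},\qquad\kappa(t)=\min\{1,\ e^{-\lambda(t-R_0+\delta N/2)}\}.$$
We have $1/\kappa(t)\le1+e^{\lambda(t-R_0+\delta N/2)}$ and $R_{\rm cvx}+\delta\gamma_+N=R_0-\delta N$. The Gaussian bound on $\oint$ from Step 2 then gives, for every $c$,
$$\oint\frac{p_c(r)\,e^{(\|a\|^2-q)/\theta}}{\kappa(h(v)/\theta)}\le e^{o(N)}\big(1+e^{-\lambda\delta N/4}\big).\tag{13}$$

**Step 7: Removing the dependence on $r$.** When $1\le2c\rho\le2N$, we have $\rho\le\beta+\sqrt{N\gamma_+\beta}$ and $\theta\le2\beta/Y\le2(q+1/\gamma_-)$. By (5), for large $N$ this gives $\tau\ge\Delta^{-5}$ and $\Delta^{-5}\le\theta\le\Delta^3$.

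Let $F(\theta,\tau)=g_{\theta,\tau}(v)A_\tau(v)\kappa(h(v)/\theta)$. Consider any $(\theta',\tau')$ with
$$1\le\tau'/\tau\le1+1/M\le\theta'/\theta\le(1+1/M)^2.$$
Then $\|\tau'w-a\|^2\le(1+1/M)(\|\tau w-a\|^2+\theta)$, so $g_{\theta,\tau}\le e^3g_{\theta',\tau'}$. Also $A_\tau\le2A_{\tau'}$, and $\kappa$ is nonincreasing. Thus $F(\theta,\tau)\le2e^3F(\theta',\tau')$. Average over $(\theta',\tau')$, enlarge the domain of integration, and apply (13) in (12). This yields
$$p(v)\le e^{o(N)}\int_{\Delta^{-5}}^{\Delta^5}\frac{\mathrm d\theta}\theta\int_{\Delta^{-5}}^\infty\frac{\mathrm d\tau}\tau\,F(\theta,\tau)\,\mathbf 1\Big\{\tfrac12\le\frac{\tau\|w\|}{\sqrt{M\theta}}\le2\Big\}.\tag{14}$$

Define $\nu_{\theta,u}$ as the image under $\tau\mapsto v_\tau(u)$ of the measure
$$\frac{A_\tau(v_\tau)}{\Delta^5+\ln4}\,\mathbf 1\Big\{\tau\ge\Delta^{-5},\ \tfrac12\le\frac{\|u-v_\tau\|}{\sqrt{M\theta}}\le2\Big\}\frac{\mathrm d\tau}\tau.$$
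Differentiating $u=v_\tau+\tau\nabla f(v_\tau)$ gives
$$\frac{\mathrm d\ln\|u-v_\tau\|}{\mathrm d\ln\tau}=\langle\omega,(I+\tau B)^{-1}\omega\rangle>0.$$
So the two terms of $A_\tau$ integrate to at most $\Delta^5$ and $\ln4$, and $\nu_{\theta,u}$ has mass at most one. Finally, integrate (14) over the $v\in\mathcal A$ satisfying (5), and use $\kappa(t)\le\mathbf 1\{t\le R_0\}+e^{-\lambda\delta N/2}$. This proves the claim with $c_1=\lambda\delta/2$. ∎

### B. Distortion and Information in the Decoupled Setting

In this subsection $\delta\le\theta R_0\le1$, so $\theta$ is of order $1/N$ and $\theta\ln M\to0$. The first lemma replaces a data-dependent point of the path by a fixed projection.

**Lemma 1.** *Fix $\epsilon\in(0,1)$ and a codeword $x$. Suppose that with probability at least $e^{-\epsilon N}$ the path of $u$ comes within $\sqrt{\theta R_0}$ of $x$. Then some sublevel set $\mathcal K_x$ of $f$ satisfies*
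$$\big(\mathbb E\|\Pi_{\mathcal K_x}u-x\|^2\big)^{1/2}\le\sqrt\theta\big(\sqrt{R_0}+\sqrt{\epsilon N}\big)+o(1).$$

*Proof.* The function $\inf_\tau\|v_\tau(u)-x\|$ is 1-Lipschitz in $u$. By (1), with probability at least $1/2$ the path has a point $v$ within $D_0=\sqrt\theta(\sqrt{R_0}+\sqrt{\epsilon N}+2)$ of $x$. This point is the projection of $u$ onto $\{f\le f(v)\}$.

Let $\mathcal B$ be the closed ball of radius $D_0+1$ about $x$. For $t\in f(\mathcal B)$, put
$$\psi_t(u)=\min\{\|v'-u\|^2-\|x-u\|^2:\ v'\in\mathcal B,\ f(v')\le t\}.$$
This function is $O(1)$-Lipschitz in $u$, and $|\mathbb E\psi_t|=O(M)$. In $t$ it is nonincreasing, convex and lower semicontinuous, hence continuous. We can therefore divide $f(\mathcal B)$ by $O(M^2)$ levels $t_j$ whose consecutive means $\mathbb E\psi_{t_j}$ differ by at most $1/M$. By (1), with probability at least $3/4$ all $\psi_{t_j}$ are within $O(\sqrt{\theta\ln M})=o(1)$ of their means.

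Both events hold together with probability at least $1/4$. In that case, take $j$ with $f(v)\in[t_{j-1},t_j]$, and let $v'$ attain $\psi_{t_j}$. Then
$$\|v-v'\|^2\le\psi_{f(v)}-\psi_{t_j}\le\psi_{t_{j-1}}-\psi_{t_j}=o(1).$$
Thus $v'$ is interior to $\mathcal B$, so it is the projection of $u$ onto $\{f\le t_j\}$. For some fixed $j$, this projection is therefore within $D_0+o(1)$ of $x$ with probability at least $1/O(M^2)$. Another application of (1) bounds the mean and the variance of its distance from $x$, which proves the lemma. ∎

The next lemma is the only part of the converse that uses sparsity.

**Lemma 2.** *Let $x$ have any distribution on a codebook. Let $(\mathcal K_x)$ be closed convex sets that are totally ordered by inclusion. Suppose that $\mathbb E[\|\Pi_{\mathcal K_x}u-x\|^2\mid x]\le D^2$ for every $x$, with $D=O(1)$. Then*
$$\theta\,I(x;u)\le D^2+o(1).$$

*Proof.* We split $x$ into a part of norm about $D$ and a remainder that can be predicted from a noisy copy of that part.

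Put $\mu=(\theta L)^{1/6}=o(1)$. Let $S$ be entrywise complex soft thresholding at level $\mu/\sqrt L$. It is 1-Lipschitz, it is the gradient of $\frac12\|S(\cdot)\|^2$, and $\|S(x)-x\|\le\mu$. Define
$$\eta=S(\Pi_{\mathcal K_x}u),\qquad m=\mathbb E[\eta\mid x].$$
Then $\|m-x\|\le D+\mu$.

The vector $\eta$ has at most $L+L\|\Pi_{\mathcal K_x}u-x\|^2/\mu^2$ nonzero entries. Almost everywhere, its Jacobian in $u$ has operator norm at most one and rank at most twice this number. The Poincaré inequality gives
$$\mathbb E\|\eta-m\|^2\le\theta L(1+D^2/\mu^2)=O(\mu^4).\tag{15}$$

We now estimate $m$ from $\tilde u=u-(1-\mu)m$. The function
$$\Phi(p)=\tfrac12\|p\|^2-\tfrac{1-\mu}2\|S(p)\|^2-\langle\tilde u,p\rangle$$
is $\mu$-strongly convex. Its minimizer $p$ over $\mathcal K_x$ satisfies $p=\Pi_{\mathcal K_x}(\tilde u+(1-\mu)S(p))$. Hence
$$\|S(p)-\eta\|\le\|p-\Pi_{\mathcal K_x}u\|\le(1-\mu)\|S(p)-m\|.$$
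It follows that $\|S(p)-m\|\le\|\eta-m\|/\mu$. By (15), $\mathbb E\|S(p)-m\|^2=O(\mu^2)$ and $\mathbb E\|p\|^2=O(1)$.

An observer of $\tilde u$ does not know $\mathcal K_x$, so we also reveal the integer $j=\lfloor\Phi(p)/\mu^3\rfloor$. We have $\mathbb E|\Phi(p)|=O(\sqrt{M\theta})$ and $\mu^3\ge\sqrt\theta$, so $j$ has entropy $O(\ln M)$. The observer picks the first set in the family whose minimizer $p'$ gives the same integer. Since the two sets are nested, strong convexity gives $\frac\mu2\|p-p'\|^2\le\mu^3$. Thus $\hat m=S(p')$ is a function of $(\tilde u,j)$ with
$$\mathbb E\|\hat m-m\|^2=O(\mu^2).$$

Finally, take independent $z_1,z_2,z_3\sim\mathcal{CN}(0,I_M)$, and set
$$u_1=x-(1-\mu)m+\sqrt{(1-\mu)\theta}\,z_1,\qquad u_2=(1-\mu)m+\sqrt{\mu\theta}\,z_2.$$
Given $x$, the sum $u_1+u_2$ has the law of $u$, and $u_1+\sqrt{\mu\theta}z_3$ has the law of $\tilde u$. Compute $j$ and $\hat m$ using the latter vector. By data processing and the formula for the divergence between Gaussian laws,
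$$\begin{aligned}I(x;u)&\le I(x;u_1)+O(\ln M)+I(x;u_2\mid u_1,z_3,j)\\&\le\frac{(D+2\mu)^2}{(1-\mu)\theta}+O(\ln M)+\frac{\mathbb E\|\hat m-m\|^2}{\mu\theta}.\end{aligned}$$
Multiplying by $\theta$ completes the proof. ∎

### C. Proof of Theorem 1

After rescaling $\delta$, we may assume $\ln(|\mathcal C|/\Lambda)\ge R_0+3\delta N$. For fixed $\theta$, put
$$\phi_x(u)=\nu_{\theta,u}\{v:\ x\in f_{\rm dec}(v),\ h(v)\le\theta R_0\}.$$
Since $\nu_{\theta,u}$ does not depend on $x$, we have $\sum_x\phi_x\le\Lambda$. Let $P_x=\mathcal{CN}(x,\theta I)$. By Proposition 1, it suffices to show that the average of $\mathbb E_{P_x}\phi_x$ over $\mathcal C$ is exponentially small, uniformly in $\theta$.

If $\theta R_0<\delta$, then $\phi_x=0$. Otherwise, we define a subcode $\mathcal C'$ as follows, with $\epsilon=\delta^2/(16(2+\gamma_+))$.

- If $\theta R_0\ge1$, let $\mathcal C'=\mathcal C$. Every input distribution has $I(x;u)\le1/\theta\le R_0$.
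- If $\delta\le\theta R_0<1$, let $\mathcal C'$ consist of the codewords satisfying the hypothesis of Lemma 1. Here $h(v)\le\theta R_0$ implies $\|x-v\|^2\le\theta R_0$, so every other codeword has $\mathbb E_{P_x}\phi_x\le e^{-\epsilon N}$. Sublevel sets of $f$ are nested. Lemmas 1 and 2 therefore give $I(x;u)\le(\sqrt{R_0}+\sqrt{\epsilon N})^2+o(N)$ for every input distribution on $\mathcal C'$.

If $\mathcal C'$ is empty, we are done. Otherwise, since $R_0\le(2+\gamma_+)N$, the channel from $\mathcal C'$ to $u$ has capacity at most $R_0+\delta N$ for large $N$. We finish with a standard strong-converse argument. The capacity-achieving output law $Q$ is a mixture of the $P_x$, and the divergence $D(P_x\|Q)$ is at most the capacity for every $x\in\mathcal C'$ [16].

The gradient of $\ln(\mathrm dP_x/\mathrm dQ)$ in $u$ is $2(x-\bar x(u))/\theta$, where $\bar x(u)$ is a convex combination of codewords. This log-ratio is thus $4/\sqrt\theta$-Lipschitz in $z$. By (1), it exceeds $R_0+2\delta N$ with $P_x$-probability at most $e^{-\delta^2N^2\theta/16}$. Changing measure to $Q$ on the complement gives
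$$\frac1{|\mathcal C|}\sum_x\mathbb E_{P_x}\phi_x\le e^{-\epsilon N}+e^{-\delta^2N^2\theta/16}+\frac{\Lambda e^{R_0+2\delta N}}{|\mathcal C|}.$$
Since $\theta N\ge\delta/(2+\gamma_+)$, all three terms decay exponentially at rates depending only on $\delta$ and $\gamma_+$. ∎

## IV. Application to SSK Transmission

In space shift keying (SSK), each of $K$ terminals activates one of its $M_{\rm u}$ antennas, here with amplitude $K^{-1/2}$. Thus $L=K$ and $M=KM_{\rm u}$. An *SSK codebook* is any set of such signals.

### A. Achievable Rates

**Theorem 2.** *Let $K/N\to0$ and $N/M\to0$, and fix $\delta>0$.*

*(a) If $K\ln M_{\rm u}\ge R_{\rm cvx}$, there are SSK codebooks with $\ln|\mathcal C|\ge R_{\rm cvx}-\delta N$ for which $f(v)=\frac M2\|v\|^2$ and a decision rule with $\Lambda=1$ give $P_{\rm C}\to1$.*

*(b) If $K\ln M_{\rm u}/N\to\infty$, there are SSK codebooks with $\ln|\mathcal C|\ge R_{\rm Sh}-\delta N$ for which ML detection has vanishing error probability.*

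*Proof.* We may take $\delta$ small. A Hamming ball of radius $pK$ in $\{1,\dots,m\}^K$ has at most $2^Km^{pK}$ points. Greedy selection thus gives a code of minimum distance greater than $pK$ and size at least
$$2^{-K}m^{(1-p)K}.\tag{16}$$

(a) Use only $m=\lfloor\exp((R_{\rm cvx}-\delta N/2)/K)\rfloor$ antennas at each terminal. The estimate is $x^\star=G^{\mathsf H}b/M$ with $b=\Gamma^{1/2}(I+\Gamma)^{-1}y$. The vector $Gx$ is a $\mathcal{CN}(0,I_N)$ vector times a scalar tending to one. Hence both $(Gx)^{\mathsf H}b$ and $\|b\|^2$ equal $(1+o(1))R_{\rm cvx}$ in probability.

Given $(Gx,n)$, the component of $G^{\mathsf H}b$ orthogonal to $x$ is uniform on a sphere of squared radius $M\|b\|^2-|(Gx)^{\mathsf H}b|^2$. Therefore, in distribution,
$$Mx^\star/R_{\rm cvx}=t_1x+t_2R_{\rm cvx}^{-1/2}z,$$
where $z\sim\mathcal{CN}(0,I_M)$ and the scalars $t_1,t_2$ tend to one in probability.

At a given terminal, the active entry has squared modulus $(1+o(1))/K$. With probability tending to one, the other $m-1$ entries have squared modulus at most
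$$(1+o(1))\frac{\ln m}{R_{\rm cvx}}\le\frac{1-\delta/2+o(1)}K.$$
Choosing the largest of the $m$ entries therefore errs at a vanishing fraction of the terminals. The code (16) with $p=\delta/4$ corrects these errors and has the required size.

(b) Apply (16) with $m=M_{\rm u}$ and $p\to1$ slowly. This gives $\lceil e^{R_{\rm Sh}-\delta N}\rceil$ codewords whose pairwise inner products are $o(1)$.

Write $G=(G_0G_0^{\mathsf H}/M)^{-1/2}G_0$, where $G_0$ has independent $\mathcal{CN}(0,1)$ entries. The first factor tends to $I$ in operator norm. Put $y_0=\Gamma^{1/2}G_0x+n$. With probability tending to one, an ML error requires
$$\|y_0-\Gamma^{1/2}G_0x'\|^2\le N+o(N)$$
for some $x'\ne x$. Also with probability tending to one, $\|G_0x\|^2=O(N)$ and $y_0^{\mathsf H}(I+\Gamma)^{-1}y_0=N+o(N)$.

Given such $(G_0x,n)$, the vector $G_0x'$ is Gaussian with mean of norm $o(\sqrt N)$ and covariance $(1-o(1))I$. A Gaussian integral gives
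$$\mathbb E\,e^{-\|y_0-\Gamma^{1/2}G_0x'\|^2}=e^{-N-R_{\rm Sh}+o(N)}.$$
Markov's inequality and a union bound over $x'$ finish the proof. ∎

No receiver can exceed $R_{\rm Sh}$ reliably, because $\mathbb E|y_n|^2\le1+\gamma_n$ implies $I(x;y\mid H)\le R_{\rm Sh}$. Under (3) and the array condition in (b), the best rate is therefore $R_{\rm cvx}+o(N)$ for convex RLS and $R_{\rm Sh}+o(N)$ for an unrestricted receiver.

### B. Error Rate of Uncoded Transmission

The list form of Theorem 1 also limits partial recovery, for the box-LASSO as well as for any other convex penalty.

**Corollary 1.** *Assume (3), let all $M_{\rm u}^K$ SSK signals be equally likely, and fix $\delta>0$. For every convex RLS detector, the probability that no overflow occurs and at least a fraction*
$$\phi=\frac{R_{\rm cvx}+\delta N}{K\ln M_{\rm u}}$$
*of the terminals is detected correctly is exponentially small in $N$.*

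*Proof.* We may assume $\phi\le1$. List all signals that agree with the decision at $\phi K$ or more terminals. The list has size $\Lambda\le2^KM_{\rm u}^{(1-\phi)K}$, so $\ln(|\mathcal C|/\Lambda)\ge R_{\rm cvx}+\delta N-o(N)$. Apply Theorem 1 with margin $\delta/2$. ∎

### C. Rayleigh Fading

If $H$ has independent $\mathcal{CN}(0,\gamma)$ entries, then $\max_n|\gamma_n-\gamma|\to0$ in probability under (3). The two limits become $\gamma/(1+\gamma)$ and $\ln(1+\gamma)$ nats per receive antenna. At $\gamma=14$ dB, these are $1.39$ and $4.71$ bits. At every fixed SNR, the convex limit is below $\log_2e\approx1.44$ bits.

## V. Conclusion

For SM with few RF chains and a sufficiently large array, the rate limit of convex RLS detection over unitarily invariant channels with bounded, nonvanishing eigenmode SNRs is $\sum_n\gamma_n/(1+\gamma_n)$. A linear filter attains it. No codebook, convex penalty or decision rule chosen independently of the channel's singular vectors improves it to leading order. Approaching the Shannon limit requires leaving this class, for example through a non-convex penalty or by using the channel matrix again after the convex step.

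Theorem 1 also covers the proportional scaling of [1] when $L/N$ and $N/M$ are small enough. We have not computed the constant $\alpha$, so the theorem makes no claim about the dimensions simulated in [1]. The exact limit for general ratios $L/N$ and $N/M$ is not determined here.
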